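# Individualization and Refinement at Constant Precision: Polynomial-Time Simulation of Turing Machines under Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks with individualization and refinement (GNN-IR) repeatedly single out a node, pass messages, and store the outcome in embeddings of fixed size. Known universality theorems for GNNs give every node an identifier, and so need embeddings that grow with the graph. We show that GNN-IR can compute without this growth, deterministically and efficiently. Let $N_c(G)$ be the number of $c$-colorings of $G$ up to automorphism. Every Turing machine running in space $O(\log N_c(G))$ is simulated, with polynomial overhead, by a single GNN-IR that has finitely many embeddings and individualizes one node per round. The simulation works on every graph and however ties are broken, and the space bound is optimal. In particular, one fixed network prints an adjacency matrix of any graph in polynomially many rounds. On graphs with $2^{O(n)}$ automorphisms, polynomially many rounds decide exactly the properties decidable simultaneously in polynomial time and $O(n)$ space.

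## 1 Introduction

Message passing graph neural networks (GNNs) are limited by the 1-dimensional Weisfeiler–Leman test (1-WL) (Xu et al. 2019; Morris et al. 2019), and no fixed level of the WL hierarchy distinguishes all graphs (Cai, Fürer, and Immerman 1992). Isomorphism solvers overcome this by individualization and refinement (McKay and Piperno 2014). Dupty and Lee (2022) turned that technique into a neural architecture, GNN-IR. Instead of growing a search tree, it keeps one embedding per node and overwrites it in each round. They showed that GNN-IR exceeds 1-WL and asked for its power and limitations.

Two features make this question hard. First, a network of fixed precision has a constant number of bits per node. It cannot record the order in which it individualized the nodes, which takes $\Theta(n\log n)$ bits. Second, nodes with equal embeddings look alike to the selector, so the choice among them is arbitrary and may change from round to round. Dupty and Lee observe that the choice is harmless when color cells are orbits. But cells need not remain orbits, contrary to their Lemma 1. Individualizing a node of the vertex-transitive Shrikhande graph leaves a cell of size 9, while the stabilizer has order 12.

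In this paper, we show that neither feature costs more than polynomial time. A finite-precision GNN-IR can build an implicit numbering of any graph, read the adjacency matrix in that numbering, and use its embeddings as a Turing tape. The tape is as long as the symmetries of the graph allow. The construction uses no identifiers, no randomness, no guessing and no assumption on the degrees.

## 2 Related Work

Loukas (2020) proved that GNNs with identifiers and unbounded width are Turing universal. Random or individualized features supply such identifiers (Dasoulas et al. 2020; Abboud et al. 2021; Franks et al. 2021). The strongest uniform result we know is due to Rosenbluth and Grohe (2025). Their recurrent GNNs run any algorithm on connected graphs with polynomial overhead, using $O(n\log n)$ random bits and embeddings of polynomial bit length. At fixed precision and without individualization, recurrent GNNs stay within 1-WL (Ahvonen et al. 2024). With a fixed number of random colors, distinguishing two graphs can take exponentially many trials (Nerem et al. 2026).

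The closest results come from distributed computing. Networks of finite-state machines simulate linear space when the degree is bounded (Angluin et al. 2005; Afek, Emek, and Kolikant 2018). These models have weaker communication than ours, since they lack a global readout. Their simulations rest on a distance-2 coloring, which needs more states as the degree grows. Fixed-point logics with choice (Dawar and Richerby 2003) can store binary relations, whereas we store only sets.

We borrow distinguishing sets from Babai (1981), tree models from Ganian et al. (2012), recursive comparison of subtrees from Lindell (1992), and the shattering argument of Lemma 4 from Beck (1991) and Alon (1991).

## 3 Preliminaries

Graphs $G=(V,E)$ are finite, simple and undirected, with $n=|V|\ge1$. Logarithms are to base 2. Put $a(x,y)=1$ for adjacent nodes, $a(x,x)=2$, and $a(x,y)=0$ otherwise. Let $N_c(G)$ be the number of orbits of $\mathrm{Aut}(G)$ on maps $V\to\{1,\dots,c\}$. For $c\ge2$,
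$$N_c(G)\ge\max\{\,n+1,\ c^n/|\mathrm{Aut}(G)|\,\}.$$

### 3.1 Finite-precision GNN-IR

A *network* has a finite set of embeddings and starts with the same one at every node. A round has four steps.

1. **Selection.** Each node gets a score that depends on its embedding. An adversary picks a node of highest score.
2. **Individualization.** A fixed map is applied to the embedding of that node.
3. **Refinement.** Each node is updated from its embedding and the set of embeddings of its neighbors.
4. **Aggregation.** Each node is updated from its embedding and the set of all embeddings present. That set also determines whether the network emits a symbol and whether it halts.

This is GNN-IR with width one, max pooling and shared parameters, run until it halts. All maps have finite domains, so MLPs compute them exactly. The adversary need not be consistent. Breaking ties by a fixed node order would hand the network hidden identifiers.

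### 3.2 Programs

We describe networks as *programs* with constantly many *registers*. A register is a subset of $V$, stored as one bit of each embedding. All nodes also hold a common control state. In one round a program can combine registers by Boolean operations, form the neighborhood of a register, test emptiness, or pick an arbitrary element of a register.

A register with one element is a *pebble*. The size of a register is a counter, and constantly many counters simulate a work tape of $O(\log n)$ bits with polynomial slowdown. A program loops over nodes by moving a pebble and recording the visited set.

Consider a function of a fixed number of nodes and numbers, with all numbers polynomially bounded. It is *definable* if a program computes it in polynomially many rounds, with a value independent of the adversary. It may depend on specified registers, and is then invariant under the automorphisms that preserve them. Definable functions are closed under composition, arithmetic, quantification and counting. Distances in definable graphs are definable by breadth-first search.

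A *labeling* assigns numbers to nodes. If each node has a definable vector of polynomial length, its lexicographic rank is a definable labeling. We therefore use vectors, sets and multisets of earlier labels as labels.

## 4 Proposed Method

The network stores a few bits per node from which it can recompute a decomposition of the graph. We state the three ingredients here and prove them in the Appendix.

### 4.1 Tree models

A *tree model* of $G$ consists of a labeling of $V$ and a rooted tree of subsets of $V$, called *parts*. The root is $V$, the leaves are the singletons, and each other part is split into at least two children. We require:

- **(T1)** For $u\ne v$, the value $a(u,v)$ is determined by the two labels and the smallest part containing $u$ and $v$.
- **(T2)** The depth is $O(\log\log n)$, and the product of the sizes of the parts on any root-to-leaf path is $n^{O(1)}$.

The model is *definable* if the labeling is, and so is the part of a given depth containing a given node. Adding register contents to the labels preserves these properties.

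### 4.2 Reading the graph and storing a tape

**Lemma 1.** *Suppose a tree model is definable, and fix the contents of some registers. There is a numbering $v_1,\dots,v_n$ of $V$ with the following property. For every function $f$ definable from these registers, a program computes $f(v_{i_1},\dots,v_{i_r})$ from $i_1,\dots,i_r$ in polynomially many rounds.*

**Lemma 2.** *Suppose a tree model is definable. For every $c$, a program can maintain a tape of at least $\log N_c(G)$ bits, each of which can be read or written in polynomially many rounds.*

### 4.3 Encoding a tree model

A *guided program* may also ask questions. A question is a predicate that a logspace machine decides from the counters and the tables of finitely many definable functions. Its answer must not depend on how the nodes are numbered. By Lemma 1, an ordinary program can answer questions whenever some tree model is definable.

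**Lemma 3.** *There is a guided program that, on every graph and in polynomially many steps, writes a constant number of bits on each node from which a tree model is definable.*

We call these bits an *encoding*. Reading an encoding needs no guidance.

### 4.4 Bootstrapping

Lemma 3 needs a tree model in order to produce one. We break this circle by adding one node at a time.

> **Algorithm 1**
>
> 1. Set $U\leftarrow\varnothing$.
> 2. While $U\ne V$:
>    - Pick $u\notin U$.
>    - Extend the encoded model of $G[U]$ by a new root with children $U$ and $\{u\}$. Give $u$ a new label, and add adjacency to $u$ to all other labels. If $U=\varnothing$, use a single leaf.
>    - Run Lemma 3 on $G[U\cup\{u\}]$ in spare registers, answering its questions with the extended model.
>    - Replace the old encoding by the new one, and add $u$ to $U$.
> 3. Simulate the machine, with Lemma 1 for its input and Lemma 2 for its work tape.

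## 5 Analysis

**Theorem 1.** *Let $\mathcal M$ be a deterministic Turing machine with read-only input and write-only output, and let $c\ge2$ and $\kappa$ be constants. There is a finite-precision GNN-IR with the following property. Let $G$ be any graph such that $\mathcal M$ halts on each adjacency matrix of $G$ within time $T$ and space $\kappa\log N_c(G)$. Then, under every tie-breaking, the network outputs $\mathcal M(A)$ for some adjacency matrix $A$ of $G$, within $n^{O(1)}(T+1)$ rounds.*

*Proof.* Run Algorithm 1. The extended model satisfies (T1) and (T2), and is definable from the old encoding and the pebble $u$. So each iteration takes polynomially many rounds and produces an encoding of $G[U\cup\{u\}]$. The old encoding is then discarded, so all iterations use the same registers.

After the loop the encoding stays fixed. Lemma 1 gives access to the matrix $A$ of one fixed numbering. Constantly many tapes from Lemma 2 hold the work tape of $\mathcal M$, and counters hold the head positions. Each step of $\mathcal M$ takes polynomially many rounds. ∎

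**Permutation invariance:** If $\mathcal M$ computes an isomorphism-invariant function, the output depends neither on the order of the nodes nor on the ties. No cell is required to be an orbit.

**Expressive power:** Since $N_2(G)\ge n+1$, Theorem 1 covers all logspace machines.

**Corollary 1.** *One fixed network prints an adjacency matrix of every graph in polynomially many rounds. Every logspace graph invariant is computed by some network on all graphs in polynomially many rounds.*

The first network never gives the same output on two non-isomorphic graphs, which no $k$-WL model achieves. The second statement includes exact counting of triangles, or of any fixed subgraph.

**Corollary 2.** *Fix a class of graphs with $|\mathrm{Aut}(G)|\le2^{O(n)}$. On this class, a graph property is decided by a network under every tie-breaking if and only if it is decidable in deterministic space $O(n)$. It is so decided in polynomially many rounds if and only if it is decidable simultaneously in polynomial time and space $O(n)$.*

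*Proof.* For a large constant $c$ we have $\log N_c(G)\ge n$, so Theorem 1 applies. Conversely, a Turing machine can store the $n$ embeddings, break ties by index, and simulate each round in polynomial time. ∎

Here $n$ is the number of nodes, not the input length. The corollary applies to asymmetric graphs and to connected graphs of bounded degree. Its converse direction works for any fixed width, so a larger width adds no power on these classes.

**Memory:** The tape has $\Theta(\log n)$ bits on a clique and $\Theta(n)$ bits on an asymmetric graph. This dependence on symmetry is unavoidable.

**Proposition 1.** *If a network with $c$ embeddings halts on $G$ under every tie-breaking, it halts within $N_c(G)$ rounds.*

*Proof.* Otherwise two rounds of some run start from colorings related by an automorphism. The adversary can then repeat images of the intervening choices forever. ∎

A tape of $t$ bits can count to $2^t$. Hence the space bound of Theorem 1 is optimal on every graph, up to the value of $c$.

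## 6 Conclusion

Width-one GNN-IR at constant precision can read any graph and use all the memory its symmetries permit, at polynomial cost and under arbitrary tie-breaking. The constants and exponents in our construction are very large, and we make no claim that training finds such networks. The printed adjacency matrix need not be canonical. Reducing the overhead to a small polynomial remains open.

## Appendix: Proofs

We use three published facts.

- Connectivity in undirected graphs is decidable in logspace (Reingold 2008).
- Iterated sums and products of binary integers are computable in logspace (Hesse, Allender, and Barrington 2002).
- The local lemma: if events have probability at most $p$, each is independent of all but $d$ others, and $4pd\le1$, then with positive probability none occurs (Erdős and Lovász 1975).

### A.1 Reading the graph and storing a tape

**Recursion on the tree.** Consider procedures that, at a part $X$, keep constantly many marks per child and constantly many numbers bounded by $(|X|\log n)^{O(1)}$. They may evaluate definable functions and make $(|X|\log n)^{O(1)}$ recursive calls on children.

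A program runs such procedures as follows. The current part is given by its depth and a pebble inside it. The marks of a child are written on its nodes. On descending into a child, we move its marks to the stack, which frees its nodes for the marks of the next depth. By (T2), the stack has $O(\log n+(\log\log n)^2)=O(\log n)$ bits and the total number of calls is polynomial.

**Codes.** The *table* of a part $X$ is the set of triples (label of $u$, label of $v$, $a(u,v)$) over the pairs whose smallest common part is $X$. A *symmetry* is a permutation of $V$ that preserves parts, labels and tables. By (T1), symmetries are automorphisms of $G$.

The *code* of a leaf is its label. The code of any other part is its sorted table followed by the sorted codes of its children, in brackets. It has length $|X|^{O(1)}\log n$. Siblings with equal codes are exchanged by a symmetry.

The length and any symbol of a code can be computed by recursion on the tree. To find the children with the $i$-th smallest code, first mark all children as candidates. For each position in turn, count the candidates with each symbol, keep those whose symbol covers rank $i$, and update $i$.

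**Proof of Lemma 1.** Add the given registers to the labels. Sort the children of each part by code and number the leaves from left to right. Any two such numberings differ by a symmetry. Fix one.

Given $i_1,\dots,i_r$, descend from the root. For each position in the sorted list of children that contains a requested index, choose an unused child with the right code and recurse. At the leaves, place pebbles. The pebbles occupy positions $i_1,\dots,i_r$ in some sorted numbering, so they are the image of $(v_{i_1},\dots,v_{i_r})$ under a symmetry. Evaluating $f$ on them gives the required value. ∎

**Proof of Lemma 2.** Let $\nu(X)$ count the $c$-colorings of $X$ up to symmetries of its subtree. Then $N_c(G)\le\nu(V)$. Put $t_0=\max(512,32\lceil\log c\rceil)$. We give each part a tape whose length $t(X)$ depends only on its code and satisfies
$$\max(t_0,\,32\log\nu(X))\le t(X)\le t_0|X|.$$
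A leaf uses $t_0$ register bits. Any other part concatenates, in order of codes, one tape for each class of children with equal codes.

Consider a class of $m$ children with tapes of length $t$, and put $A=2^{t/32}\ge2^{16}$. Each child has at most $A$ colorings. So the number $\mu$ of colorings of the class is at most $(m+1)^A$, and also at most $A^m\prod_{i\le m}r_i$, where $r_i=(A+i-1)/(iA)\le1$. It suffices to give the class a tape of length between $\max(t,32\log\mu)$ and $mt$.

*Case $m\le A^4$.* Each child stores a distinct index in its first $\lceil\log m\rceil$ bits. The remaining bits form a tape of length $m(t-\lceil\log m\rceil)\ge t$. The case $m=1$ is clear. For $m\ge2$ and $i>m/2$,
$$r_i\le 1/i+1/A\le\min(0.51,\,2m^{-1/4}),$$
which gives $-\log r_i\ge(1+\log m)/16$. Hence $32\log\mu\le mt-m(1+\log m)$, as required.

*Case $m>A^4$.* Use $q=2^{\lfloor t/16\rfloor}$ counters of $s=\lfloor\frac12\log m\rfloor$ bits each. Counter $i$ is the number of children whose tape starts with a 1 followed by $i$ in binary. There are enough children, since $q2^s\le A^2\sqrt m\le m$. Moreover $t\le qs\le m$ and
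$$qs\ge\tfrac18A^2\log m\ge32A\log(m+1).$$

Computing lengths, initializing, reading and writing are all recursions on the tree of the permitted form. ∎

### A.2 Passing tests

A *test* is a nonzero vector $\theta\in\{-1,0,1\}^V$. Its *size* is the size of its support. A coloring $\chi$ of the nodes by 0/1 vectors *passes* $\theta$ if $\sum_u\theta(u)\chi(u)\ne0$. Families of tests are indexed by tuples of nodes and numbers. A family has *growth* $C$ if, for every $\tau$, each node is in the support of at most $\tau^C$ tests of size at most $\tau$.

**Lemma 4.** *Give the nodes independent random variables with a range of constant size. Let $(g_\theta)$ be polynomially many nonnegative functions, and let $2\le d\le n^{O(1)}$. Suppose each $g_\theta$ depends on a given set of at most $d$ variables, which meets at most $d$ of these sets, and $\mathbb E g_\theta\le d^{-8}$. Suppose these data are isomorphism-invariant. Suppose also that they, and the conditional expectations of the $g_\theta$ under partial assignments, are computable in logspace from definable functions. Then a guided program finds, in polynomially many steps, three assignments such that each $g_\theta$ is below 1 in at least one.*

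*Proof.* Call two indices adjacent if their variable sets meet. An index *fails* if $g_\theta\ge1$. Each trial treats the indices that failed in all earlier trials. Their connected components use disjoint variables and are treated separately.

For a component of size $\ell$, put $t=\max(1,\lceil\log\ell/(3\log d)\rceil)$. Consider walks of $2(t-1)$ steps, each joining indices at distance at most 2, that visit exactly $t$ distinct and pairwise non-adjacent indices. Let $\Phi$ be the sum, over these walks, of the product of the $t$ functions visited. There are at most $\ell d^{4t}\le d^{7t}$ walks, so $\mathbb E\Phi<1$.

A walk is described by $O(\log n)$ bits, and the conditional expectation of its product factorizes. So comparing conditional expectations of $\Phi$ is a legal question. Pick the unset nodes one at a time, and give each a value that does not increase the conditional expectation. Whatever the order, we end with $\Phi<1$.

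A connected set of more than $d(t-1)$ failed indices contains $t$ pairwise non-adjacent ones that are connected by steps of length 2, chosen greedily. Traversing a spanning tree would give a term of $\Phi$ that is at least 1. So all failed components have size at most $d(t-1)$.

Let $\ell_0=n^{O(1)}$, with $\ell_0\ge4$, bound the number of indices. Failed components have size at most $d\log\ell_0$ after one trial, and at most $d(1+\log\log\ell_0)$ after two. If $1+\log\log\ell_0\le d^2$, the third trial has $t=1$ and leaves no failure. Otherwise each component has $O((\log\log n)^2)$ variables. In the third trial we then let $\Phi$ be the indicator that some index of the component fails. The local lemma gives $\mathbb E\Phi<1$, and conditional expectations are computed by enumeration. ∎

**Lemma 5.** *For every $C$ there is a constant $\sigma_*$ with the following property. Take a family of tests, definable from $G$ alone, with growth $C$ and all sizes at least $\sigma_*$. In polynomially many steps, a guided program writes a constant number of bits per node from which a coloring passing all tests is definable.*

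*Proof.* Divide the tests by size into the ranges $[\sigma_*^{2^i},\sigma_*^{2^{i+1}})$. Fix $R$ with $2^R\ge10(6C+7)$, and treat each residue of $i$ modulo $R$ in its own registers. We may thus assume that tests of *level* $j\ge0$ have sizes in $[\sigma_j,\sigma_j^2)$, where $\sigma_{j+1}=\sigma_j^{2^R}$.

Let $T_j$ join two nodes that lie in a common test of level $j$. Let $\Gamma_{-1}$ be empty, and let $\Gamma_j$ join nodes at distance at most 3 in $\Gamma_{j-1}\cup T_j$. By induction, closed neighborhoods in $\Gamma_j$ have size at most $\sigma_j^{6C+7}\le\sigma_{j+1}^{1/10}$. A $\Gamma_j$-neighbor is reached by a walk in $T_0\cup\dots\cup T_j$ described by $O(\log\sigma_j)$ bits. So $\Gamma_j$ is computable in logspace from the tests.

We build three groups of marked nodes, working from the highest level down. Each mark is red or blue. Within each group, the marks of levels above $j$ will be independent in $\Gamma_j$. At level $j$ write $\sigma=\sigma_j$, $\delta=\lfloor\sigma^{1/10}\rfloor$ and $d=\sigma^{2C+3}$.

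*Choosing candidates.* Select each node with probability $1/(2\delta)$. A *candidate* is a selected node with no selected $\Gamma_{j-1}$-neighbor. For a test $\theta$ of level $j$ and size $m$, let $Z$ count the candidates in its support. Then $\mathbb EZ\ge m/(4\delta)$. Put
$$g_\theta=\big(8\delta(Z-\mathbb EZ)/m\big)^{2h},\qquad h=16(2C+3).$$
Each indicator in $Z$ shares variables with at most $\delta^2$ indicators. In the expansion of $\mathbb E(Z-\mathbb EZ)^{2h}$, a term vanishes unless every factor shares a variable with another. At most $O_h((m\delta^2)^h)$ terms remain. For large $\sigma_*$ this gives
$$\mathbb Eg_\theta=O_h\big((\delta^4/m)^h\big)\le\sigma^{-h/2}=d^{-8}.$$
The same expansion computes conditional expectations in logspace. Each $g_\theta$ depends on at most $\sigma^2\delta$ variables and shares variables with at most $\delta^2\sigma^{2C+2}\le d$ functions. Lemma 4 yields three candidate sets, one per group. Every test of level $j$ contains at least $\sigma/(8\delta)$ candidates of some group.

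*Turning candidates into marks.* In each group, do the following.

1. Discard candidates equal or $\Gamma_{j-1}$-adjacent to a higher mark. Two higher marks affecting the same test would be $\Gamma_j$-adjacent, so a test loses at most $\delta$ candidates.
2. A candidate is $T_j$-adjacent to at most one higher mark. If there is one, give the candidate the opposite color. Otherwise make it red.
3. Discard candidates that have no $T_j$-neighbor among the candidates of the same color. A test loses at most two.

The remaining candidates are the marks of level $j$. The independence condition now holds for $\Gamma_{j-1}$. Every test of level $j$ contains at least $\sqrt\sigma$ marks of level $j$ from some group, which we say *serves* it.

*Choosing values.* In each group, give the new marks random values in $\{0,1\}^k$, with $k=32(2C+3)$. For a test served by the group, let $g_\theta$ indicate that the signed sum of these values is zero. A binomial variable with at least $\sqrt\sigma$ fair trials takes any value with probability at most $\sigma^{-1/4}$. So $\mathbb Eg_\theta\le\sigma^{-k/4}=d^{-8}$. Apply Lemma 4 and store the three assignments on the marks. A node has at most one level in each group, so this takes a constant number of bits.

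*Decoding.* Levels are not stored, but can be recovered from the bottom up. Among the marks of a group with level at least $j$, those of level $j$ are exactly the ones with a $T_j$-neighbor of the same color. Deleting them for $j=0,1,\dots$ takes one working register and no guidance.

Let $\chi(u)$ have a block of coordinates for each level and group. The block holds the stored values if $u$ is a mark of that level and group, and zeros otherwise. This coloring is definable and passes every test. ∎

**Lemma 6.** *Let $e\ge100$. Let $H$ be a definable graph of degree at most $e^{23}$, and let $f:V^2\to\{0,\dots,e\}$ be definable. Suppose each edge $xx'$ has a definable set $Y(xx')$ of between $e$ and $e^3$ nodes $w$, all with $f(x,w)\ne f(x',w)$. Then there is a definable family of tests, of growth 160 and sizes at least $\sqrt e$, such that any coloring passing them defines a labeling that separates the ends of every edge of $H$.*

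*Proof.* Put $\sigma=\sqrt e$ and $\Delta=e^{26}$. Fix a bit position. Let $S(x)$ consist of those $w\in\bigcup_{x'}Y(xx')$ for which this bit of $f(x,w)$ is 1. Then $|S(x)|\le\Delta$. Every edge has $|S(x)\triangle S(x')|\ge\sigma$ for one of the at most $\sigma$ positions.

Put $Z(w)=\{x:w\in S(x)\}$. Call $w,w'$ *linked* if $w\in S(x)$ and $w'\in S(x')$ for some edge $xx'$. Use the following tests, whenever their size is at least $\sigma$:

1. $\mathbf 1_{Z(w)}-\mathbf 1_{Z(w')}$ for linked $w,w'$.
2. $\mathbf 1_{S(x)}-\mathbf 1_{S(x')}$ for each edge such that every $w$ in the support has a $w'$ of the opposite sign with $|Z(w)\triangle Z(w')|<\sigma$.

Given a passing coloring $\chi$, label $x$ by the multiset of the pairs $\big(\chi(w),\sum_{z\in Z(w)}\chi(z)\big)$ over $w\in S(x)$, for each bit position.

Suppose an edge with $|S(x)\triangle S(x')|\ge\sigma$ has equal multisets. Then $S(x)\setminus S(x')$ can be matched to $S(x')\setminus S(x)$ so that matched nodes have equal pairs. As the tests of type 1 are passed, matched nodes satisfy $|Z(w)\triangle Z(w')|<\sigma$. So the edge gives a test of type 2, and $\chi$ fails it, a contradiction.

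For the growth, let $\tau\ge\sigma$. Each $w$ has at most $2\tau\Delta^2$ linked nodes $w'$ with $|Z(w)\triangle Z(w')|\le\tau$. This is clear if $|Z(w)|\le2\tau$. Otherwise each such $w'$ lies in $S(x)$ for more than half of the $x\in Z(w)$, so there are at most $2\Delta$ of them.

A node lies in at most $\Delta$ sets $Z(w)$, and hence in at most $4\tau\Delta^3$ tests of type 1 and size at most $\tau$. A test of type 2 through $w$ is determined, up to sign, by $w'$, then $x\in Z(w)\setminus Z(w')$, then $x'$. So there are at most $4\sigma^2\Delta^3$ of these. Summing over bit positions gives at most $8\tau^3\Delta^3\le\tau^{160}$. ∎

### A.3 Sparse structure in an arbitrary graph

Let $D(x,y)=\{z:a(x,z)\ne a(y,z)\}$. Then $\rho(x,y)=|D(x,y)|$ is a metric, and we write $B(x,r)$ for its balls. Pairs always consist of distinct nodes. Two pairs $xx'$ and $ww'$ *cross* if $x,x'\in D(w,w')$ and $w,w'\in D(x,x')$. Every pair crosses itself.

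**Lemma 7.** *Let $H$ have degree at most $\Delta$. The pairs with $\rho\le r$ that cross an edge of $H$ with $\rho\le r$ form a graph of degree at most $2r^3\Delta$.*

*Proof.* Fix $w$. Choose a set $Y$ of $r+1$ nodes of $B(w,r)$, or the whole ball if it is smaller. The set $P=\bigcup_{y\in Y}D(w,y)$ has at most $2r^2$ nodes.

Let $ww'$ cross the edge $xx'$. If $w'\in Y$, then $x\in P$. Otherwise $|Y|=r+1$, and some $y\in Y$ lies outside $D(x,x')$. As $w\in D(x,x')$, one of $x,x'$ lies in $D(w,y)\subseteq P$. So there are at most $2r^2\Delta$ choices of the edge, and then at most $r$ choices of $w'\in D(x,x')$. ∎

**Backgrounds.** Fix a *scale* $e\ge100$. Call $x$ *thick* if $|B(x,2e)|\ge40e$. Put $\Lambda=\{x:|B(x,4e)|\ge40e\}$. Every node within distance $2e$ of a thick node is in $\Lambda$.

Let $x,w\in\Lambda$, and choose $\tilde x\in B(x,4e)$ and $\tilde w\in B(w,4e)$ independently and uniformly. Each of $a(x,\tilde w)$ and $a(\tilde x,w)$ differs from $a(\tilde x,\tilde w)$ with probability at most $0.1$. These two independent variables therefore agree with probability at least $0.8$. So there is one value $b(x,w)=b(w,x)\in\{0,1\}$ that each of them takes with probability at least $0.8$.

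Changing $x$ by distance at most $4e$ changes $a(x,\cdot)$ on at most a tenth of $B(w,4e)$. Hence
$$b(x,\cdot)=b(x',\cdot)\quad\text{if }x,x'\in\Lambda\text{ and }\rho(x,x')\le4e.\tag{1}$$

Define an undirected graph $F$ on $\Lambda$ by $F(x)=\{w\in\Lambda:a(x,w)\ne b(x,w)\}$. Note that $x\in F(x)$. Each $w\in F(x)$ lies in $D(x,\tilde x)$ with probability at least $0.8$, so $|F(x)|\le5e$. By (1), if $x,x'$ lie in different components of $F$ and $\rho(x,x')\le4e$, then
$$D(x,x')\cap\Lambda=F(x)\cup F(x').\tag{2}$$

A component of $F$ is *small* if it has fewer than $e$ nodes. Let $K(x)$ be the small component containing $x$, or $\{x\}$ if there is none. For $x,x'\in\Lambda$, the *region* $R(x,x')$ is the set of nodes strictly closer to $x$ than to $x'$ in $F$. It contains every shortest path from $x$ to one of its members.

**Near pairs.** A pair $yy'$ is *near* at scale $e$ if one of the following holds.

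- **(N1)** The nodes lie in one component of $F$, and both $R(y,y')$ and $R(y',y)$ have fewer than $e$ nodes.
- **(N2)** Some pair in $K(y)\times K(y')$ with $\rho\le e$ crosses a pair that has $\rho\le e$ and contains a node that is not thick.

**Lemma 8.** *The near pairs form a graph of degree at most $e^7$.*

*Proof.* For (N1), fix $y$ and let $s$ be its distance to $y'$ in $F$. All nodes at distance less than $s/2$ from $y$ lie in $R(y,y')$, so $s<2e$. Let $p$ be the node at distance $\lfloor s/2\rfloor+1$ from $y$ on a shortest path to $y'$. There are at most $e(5e)^2$ choices of $p$. Any $y''$ with the same $s$ and $p$ is at distance less than $s$ from $y'$, and so lies in $R(y',y)$. This gives degree at most $50e^5$.

If $\rho(z,z')\le e$ and one of $z,z'$ is not thick, then $|B(z,e)|<40e$. Such pairs thus have degree at most $40e$. By Lemma 7, (N2) gives degree at most $e^2\cdot2e^3\cdot40e$. The two bounds sum to at most $e^7$. ∎

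### A.4 Proof of Lemma 3

Let $e_0$ be a large constant, put $e_{j+1}=e_j^2$, and let $J$ be least with $e_J\ge n$. A subscript $j$ refers to scale $e_j$. At scale $e_J$ no node is thick, so all pairs are near.

**The encoding.** For $j<J$, define three graphs from $G$ alone.

- $P_j$ consists of the pairs $ww'$ such that $K_j(w)\times K_j(w')$ contains a pair near at scale $e_{j+1}$. Its degree is at most $e_j^{16}$.
- $H_j$ consists of the pairs with $e_j<\rho\le e_j^2$ that cross a pair of $P_0\cup\dots\cup P_j$ with $\rho\le e_j^2$. By Lemma 7, its degree is at most $e_j^{23}$.
- $H_j'$ consists of the pairs in $\Lambda_j$ that are near at scale $e_{j+1}$ and have a region of at least $e_j$ nodes in $F_j$. Its degree is at most $e_j^{14}$.

Lemma 6 applies to $H_j$, with $f=a$ and $Y=D$.

It also applies to $H'_j$, with $f$ the distance in $F_j$ capped at $e_j$. For each region $R(y,y')$ with at least $e_j$ nodes, take its nodes within the least distance from $y$ that yields at least $e_j$ of them. This distance is below $e_j$, and there are at most $5e_j^2$ such nodes. Let $Y$ be the union of these one or two sets.

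Together, all the resulting tests have growth 161 and sizes at least $\sqrt{e_0}$. We choose $e_0$ large enough for Lemma 5. The encoding consists of the bits from that lemma and a greedy proper coloring of the near pairs at scale $e_0$.

We obtain a definable labeling $I_0$ that separates the pairs near at scale $e_0$ and all edges of $H_j$ and $H_j'$. We include in $I_0(x)$ all the numbers $|F_j(x)|$, with value 0 outside $\Lambda_j$. By the definition of the graphs $H_k$ for $k\ge j$:

**(∗)** A pair with equal $I_0$-labels has $\rho\le e_j$ if it lies in $P_j$, or if it crosses a pair of $P_j$ with $\rho\le e_j$.

For $r=0,1,2$, let $I_{r+1}(x)$ consist of:

- the label $I_r(x)$;
- the multiset of the pairs $(a(x,z),I_r(z))$ over all $z$;
- the sets $I_r(K_i(x)\cap K_j(x))$ for all $i,j<J$.

**Mates.** Two distinct small components $K,K'$ of some $F_j$, with $j<J$, are *mates* if the following hold:

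- all their nodes are thick;
- $I_2(K)=I_2(K')$ as sets;
- $D(w,w')\subseteq K\cup K'$ whenever $w\in K$ and $w'\in K'$ have equal $I_1$-labels.

We call such $w,w'$ *partners*. A component that has a mate is a *block*.

**Lemma 9.** *Distinct nodes $y,y'$ with equal $I_3$-labels lie in mates $K\ni y$ and $K'\ni y'$.*

*Proof.* The pair is near at scale $e_J$ but not at scale $e_0$. Choose $j$ such that it is near at scale $e_{j+1}$ but not at scale $e=e_j$. It lies in $P_j$, so $\rho(y,y')\le e$ by (∗). As (N2) fails, both nodes are thick. As $yy'\notin H_j'$, both regions have fewer than $e$ nodes. As (N1) fails, the regions are two distinct components $K,K'$, which are therefore small. Equality of the $I_3$-labels gives $I_2(K)=I_2(K')$.

Let $w\in K$ and $w'\in K'$ have equal $I_1$-labels. Then $ww'\in P_j$, so $\rho(w,w')\le e$. Take $z\in D(w,w')$. The multisets in $I_1(w)$ and $I_1(w')$ agree, and nodes outside $D(w,w')$ contribute equally to both. So some $z'\in D(w,w')$ has $I_0(z')=I_0(z)$ and $a(w',z')=a(w,z)$.

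Both $a(w,z')$ and $a(w',z)$ differ from this common value. Hence $z\ne z'$ and $zz'$ crosses $ww'$. By (∗), $\rho(z,z')\le e$. As (N2) fails for $yy'$, the node $z$ is thick. By (2), $z\in K\cup K'$.

Finally, every node of $K\cup K'$ occurs as such a $w$ or $w'$. It then lies in $D(w,w')$, so it is thick. ∎

Partners have $\rho<2e$, so (1) and (2) give three facts about mates $K,K'$.

- **(M1)** Partners satisfy $D(w,w')=F(w)\cup F(w')$.
- **(M2)** If $w,z\in K$ have partners $w',z'$, then $a(w,z')=b(w,z)=a(w',z)$.
- **(M3)** If $w_1,w_2\in K$ have equal $I_1$-labels, then $D(w_1,w_2)\subseteq K$.

For (M3), take a common partner $w'$. Both nodes agree with $a(w',\cdot)$ outside $K\cup K'$, and with $b(w',\cdot)$ on $K'$.

**Lemma 10.** *Let $K,K'$ be mates and $Q,Q'$ be mates, with $K\cap Q\ne\varnothing$. Then $K=Q$, or $Q\cup Q'\subseteq K$, or $K\cup K'\subseteq Q$.*

*Proof.* If the scales are equal, then $K=Q$. By symmetry, let $K$ have scale $e$ and $Q$ have scale $e^\circ<e$. Objects at scale $e^\circ$ carry a circle.

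Suppose some node of $K\cap Q$ has the same $I_2$-label as a node of $K\cap Q'$. Then $I_1(K\cap Q)=I_1(K\cap Q')$. So each node of either set has a partner in the other. For such partners, (M1) and (M3) give $F^\circ(z)\cup F^\circ(z')=D(z,z')\subseteq K$. By connectivity, $Q\cup Q'\subseteq K$. In the same way, if a node of $K\cap Q$ has the same $I_2$-label as a node of $K'\cap Q$, then $K\cup K'\subseteq Q$. Assume that neither happens.

*First, $K\subseteq Q$.* Take $w\in K\cap Q$, and $w'\in Q'$ with the same $I_2$-label. Then $w'\notin K$ and $\rho(w,w')<2e^\circ$. So $w'$ lies in $\Lambda$, in another component of $F$. By (2), $F(w)\subseteq D(w,w')\subseteq Q\cup Q'$.

Let $u\in F(w)$. Since $b^\circ(w,u)=b^\circ(w',u)$, some $\tilde u\in B(u,4e^\circ)$ has
$$a(w,\tilde u)=a(w',\tilde u)=b^\circ(w,u).$$
The node $u$ is thick at scale $e$, so $\tilde u\in\Lambda$. By (1), $b(w,\tilde u)=b(w',\tilde u)=b(w,u)$. As $\tilde u$ cannot be an $F$-neighbor of both $w$ and $w'$, we get $b(w,u)=b^\circ(w,u)$. Hence $u\in F^\circ(w)\subseteq Q$. By connectivity, $K\subseteq Q$.

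*Second, $Q\subseteq K$.* Every node of $K'$ shares its $I_2$-label with a node of $K\subseteq Q$, so our assumption gives $K'\cap Q=\varnothing$. Suppose $w\in K$ and $u\in F^\circ(w)\setminus K$, and let $\hat w\in K'$ be a partner of $w$. As $u\notin K\cup K'$,
$$a(\hat w,u)=a(w,u)\ne b^\circ(w,u).$$
Equality of the $I_0$-labels gives $\hat w\in\Lambda^\circ$ and $|F(\hat w)|=|F(w)|\le|Q|<e^\circ$. By (M1), $\rho(w,\hat w)<2e^\circ$. So $b^\circ(\hat w,u)=b^\circ(w,u)$ by (1). Thus $\hat w\in F^\circ(u)\subseteq Q$, a contradiction. By connectivity, $Q\subseteq K$. ∎

**The tree model.** Use the labeling $I_3$. Take as parts $V$, the singletons and all blocks. These are definable, and by Lemma 10 they form a tree. A node lies in at most one block per scale, and $\prod_{j<J}e_j\le n^2$. This gives (T2).

By Lemma 10, every part properly containing a block contains all its mates. So the mates provided by Lemma 9 are children of the smallest part containing $y$ and $y'$.

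For (T1), let the pairs $(u,v)$ and $(u',v')$ have the same smallest common part $X$, with $I_3(u)=I_3(u')$ and $I_3(v)=I_3(v')$. Let $U,W,U',W'$ be the children of $X$ containing $u,v,u',v'$ respectively. By the previous paragraph,
$$D(u,u')\subseteq U\cup U',\qquad D(v,v')\subseteq W\cup W'.$$

- If $W\ne U'$, then $a(u,v)=a(u',v)=a(u',v')$.
- If $W'\ne U$, then $a(u,v)=a(u,v')=a(u',v')$.
- Otherwise $U=W'$ and $U'=W$ are mates, and (M2) gives $a(u,v)=a(u',v')$.

This proves (T1), and with it Lemma 3. ∎
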